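# Unbounded maximum sampling intervals in discrete time: an exact criterion, and data-driven growth rates for a planar oscillator

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article asks when feedback can make the maximum sampling interval (MSI) of a discrete-time linear system arbitrarily large, and how fast the MSI guaranteed by data can grow as the noise vanishes. The sampling intervals are unknown bounded integers, and the input is held between samples. We answer the first question for all plants by explicit eigenvalue and rank conditions. If they hold, every bound on the intervals is tolerated by some static gain. If they fail, no causal controller tolerates a sufficiently large bound. We answer the second question for a planar, single-input, undamped oscillator, given full-rank data whose noise stays within a fixed fraction, less than one, of its assumed bound $\bar d$. For almost every frequency, the best MSI is $\bar d^{-1/5+o(1)}$ for static gains and $\bar d^{-1/3+o(1)}$ for general causal controllers. For badly approximable frequencies, both orders are exact up to constant factors.

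## I. Introduction

Packet losses and shared processors force many control loops to operate at irregular times. The maximum sampling interval (MSI) measures how much of this a loop can bear. It is the largest bound on the time between updates under which every update pattern is stable. Many sufficient conditions are available for estimating it [3], [4].

Wildhagen, Berberich, Hertneck and Allgöwer [1] studied the MSI in discrete time, for a plant known only through a noisy trajectory. Their conditions, refined in [2], certify a given bound, and those of [1] can also be used to design a gain. The largest certifiable bound is then found by a search over the integers. In their example, the result of this search increases as the noise decreases and reaches 62 for exact data. This raises two questions. Does a largest achievable bound exist at all? If it does not, what limits the bound that noisy data can guarantee?

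The answers depend on a particular feature of [1], namely that the sampling intervals are integers. If the intervals range over a continuum, an undamped mode limits the MSI to its period, because a constant input has no net effect over one period. Integer intervals may miss every multiple of the period.

We make two contributions. The first is a characterization of all plants with unbounded achievable MSI (Theorem 8), for any number of inputs and any Jordan structure. The modes outside the unit circle must be real, positive and fully actuated. Undamped oscillations must be controllable from the remaining inputs at every integer period. Integrators need only be controllable. The gain may depend on the bound, and nonlinear or dynamic controllers do not enlarge this class of plants.

The second contribution concerns the simplest plant for which the integrality matters, a planar undamped oscillator with one input. Under Assumption 2 on the data, we bound the best data-driven MSI from both sides in terms of the continued fraction of the frequency. For almost every frequency, its growth exponent in the inverse noise level is $1/5$ for static gains and $1/3$ for causal controllers (Theorem 14). A memoryless nonlinear feedback attains the larger exponent.

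We are not aware of earlier versions of either result. The closest sufficient conditions concern feedforward systems and integrator chains, for which arbitrarily slow sampling is known to be possible [5], [6], and certain stable scalar plants [2]. Roots of unity are the classical cause of pathological sampling [7], and they reappear as the eigenvalue cycles of intermittent Kalman filtering [8]. Jungers, Kundu and Heemels [9] decide controllability and observability under packet loss by means of Skolem's theorem. There, lost inputs are set to zero and the input may depend on the entire loss pattern, whereas here the input is held and must be chosen before the next interval is known. Step 2 of Lemma 6 is in the spirit of their argument. Our designs also use the established ideas of low-gain feedback [10] and low-gain integral action [11].

Section II states the problems. Section III derives the criterion, and Section IV the growth rates. Section V gives examples and a comparison with [1], [2], and Section VI concludes.

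We write $\mathbb N_{[a,b]}$ for the integers in $[a,b]$, $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced norm, and $^*$ for the conjugate transpose, which for scalars is the conjugate. The relation $f\asymp g$ means that $f/g$ lies between two positive constants. A matrix without rows has full row rank.

## II. Setup and Problem Statement

### A. System under aperiodic sampling

Consider $x(t+1)=Ax(t)+Bu(t)$ with $A\in\mathbb R^{n\times n}$ and $B\in\mathbb R^{n\times m}$. The input is updated at integer times $0=t_0<t_1<\cdots$ and held in between. With $h_k=t_{k+1}-t_k$, $x_k=x(t_k)$ and $u_k=u(t_k)$,

$$x_{k+1}=A^{h_k}x_k+\sum_{i=0}^{h_k-1}A^iBu_k. \tag{1}$$

If $A-I$ is invertible and $G=(A-I)^{-1}B$, this becomes

$$x_{k+1}=x_k+(A^{h_k}-I)y_k,\qquad y_k=x_k+Gu_k. \tag{2}$$

A *causal controller* chooses $u_k$ as an arbitrary function of $x_0,\dots,x_k$ and $h_0,\dots,h_{k-1}$. A *gain* is a controller $u_k=Kx_k$.

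**Definition 1.** A controller *tolerates* $\bar h$ on a set $\Sigma$ of plants if $x_k\to0$ for every plant in $\Sigma$, every $x_0$ and every sequence $h_k\in\mathbb N_{[1,\bar h]}$. The supremum of the bounds tolerated by some causal controller is $h_{\rm c}(\Sigma)$. The supremum of those tolerated by some gain is $h_{\rm lin}(\Sigma)$. Empty suprema are zero.

Clearly $h_{\rm lin}\le h_{\rm c}$. For a single plant we write $h_{\rm c}(A,B)$ and $h_{\rm lin}(A,B)$.

A gain turns (1) into a switched system $x_{k+1}=\Phi_{h_k}x_k$. All its solutions converge to zero if and only if $\Phi_1,\dots,\Phi_{\bar h}$ are strict contractions in a common norm [12]. We call such a family *contractive*. A block triangular family with contractive diagonal blocks is contractive, as one sees by rescaling the blocks.

### B. Available data

We use the pointwise noise model of [1], with noise entering all states. A trajectory of
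$$x(t+1)=Ax(t)+Bu(t)+d(t),\qquad t\in\mathbb N_{[0,N-1]},$$
is recorded. For a noise bound $\bar d$, the consistent plants form the set
$$\Sigma_{\bar d}=\{[A'\ B'] : |x(t+1)-A'x(t)-B'u(t)|\le\bar d\ \text{ for all } t\}.$$
Let $Z$ be the matrix whose columns $z(t)$ stack $x(t)$ and $u(t)$.

**Assumption 2.** The length $N$, the initial state and the input of the experiment are fixed. For $d=0$, the matrix $Z$ has full row rank. The actual noise satisfies $|d(t)|\le\theta\bar d$ for a fixed $\theta<1$.

The margin $\theta<1$ excludes extreme noise sequences that happen to identify the plant exactly. Let $\mathcal B_\varepsilon$ be the closed ball of radius $\varepsilon$ around $[A\ B]$.

**Lemma 3.** Under Assumption 2, there are $c,C>0$, independent of the noise sequence, such that $\mathcal B_{c\bar d}\subseteq\Sigma_{\bar d}\subseteq\mathcal B_{C\bar d}$ for all small $\bar d$.

*Proof.* The plant $[A\ B]+E$ has residuals $d(t)-Ez(t)$. It is consistent if $\|E\|\|Z\|\le(1-\theta)\bar d$. If it is consistent, then $\|EZ\|\le2\sqrt N\bar d$. As $\bar d\to0$, the matrix $Z$ converges uniformly to its noise-free value, which has full row rank. ∎

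### C. Problem statement

**Problem 1 (Unbounded MSI).** Characterize the plants with $h_{\rm lin}(A,B)=\infty$, and those with $h_{\rm c}(A,B)=\infty$.

**Problem 2 (Growth rate).** For a planar undamped oscillator with one input, determine the growth of $h_{\rm lin}(\Sigma_{\bar d})$ and $h_{\rm c}(\Sigma_{\bar d})$ as $\bar d\to0$.

The number $h_{\rm lin}(\Sigma_{\bar d})$ is the best answer that any method can guarantee for the design version of [1, Problem 3].

## III. Criterion for an Unbounded MSI

### A. Main idea

By (2), a held input moves the state by $(A^h-I)y$. The controller influences $y$, but it does not know $h$. If a convex combination of the possible moves vanishes for every $y$, it cannot guarantee progress. A variant of this obstruction applies when several modes compete for the same input. We will show that these obstructions and uncontrollable integrators are the only ones.

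Let the rows of $W_>$ be a basis of the sum of the generalized left eigenspaces of $A$ for the eigenvalues of modulus greater than one. For an eigenvalue $\lambda$ with $|\lambda|=1$, consider all eigenvalues $\mu$ such that $\mu/\lambda$ is a root of unity, including $\mu=\lambda$. Let $W_\lambda$ stack bases of their ordinary left eigenspaces. The conditions are as follows.

- **(C1)** Every eigenvalue of modulus greater than one is real and positive, and no eigenvalue other than $1$ is a root of unity.
- **(C2)** $\operatorname{rank}[A-I\ \ B]=n$.
- **(C3)** The matrix $W_>B$ has full row rank. So does $\begin{bmatrix}W_>\\ W_\lambda\end{bmatrix}B$ for every eigenvalue $\lambda\ne1$ with $|\lambda|=1$.

### B. Obstructions for causal controllers

**Lemma 4.** Let $W\neq0$ be a complex matrix of full row rank with $WA=MW$, where $M-I$ is invertible. Suppose that $c_1,\dots,c_{\bar h}\in\mathbb C$ satisfy
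$$\sum_h c_hM^h=I,\qquad\sum_h|c_h|\le1.$$
If (a) $\sum_hc_h=1$, or (b) $WB$ does not have full row rank, then $h_{\rm c}(A,B)<\bar h$.

*Proof.* Put $\Gamma=(M-I)^{-1}WB$. The successor $x^{(h)}$ of $x$ under the input $u$ and the interval $h$ satisfies $Wx^{(h)}=M^h(Wx+\Gamma u)-\Gamma u$. Hence
$$\sum_hc_hWx^{(h)}=Wx+\Big(1-\sum_hc_h\Big)\Gamma u.$$
Take a row vector $l\ne0$, which is arbitrary in case (a) and satisfies $l\Gamma=0$ in case (b). Then $\max_h|lWx^{(h)}|\ge|lWx|$ for all $x$ and $u$. Start with $lWx_0\ne0$ and choose a maximizing $h_k$ after each $u_k$. The resulting solution does not converge to zero. ∎

The next lemma supplies suitable weights. Its proof is the classical argument that a linear recurrence without positive characteristic roots oscillates (cf. [13]).

**Lemma 5.** Suppose that all eigenvalues of a complex matrix $M$ have modulus greater than one, and that none is real and positive. Then $I$ is a convex combination of finitely many powers $M^j$, $j\ge1$.

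*Proof.* Otherwise, proper separation [14, Theorem 11.3] gives a real linear functional $\phi$ such that $b_j=\phi(M^j)$ satisfies $b_j\ge b_0$ for all $j$, with at least one strict inequality. The function $\sum_{j\ge0}b_jz^j$ is rational and nonzero, and it vanishes at infinity. It therefore has a pole. Every pole equals $1/\mu$ or $1/\mu^*$ for an eigenvalue $\mu$, so it lies in the open unit disc and off the positive real axis.

The series $\sum_j(b_j-b_0)z^j$ has the same poles in the open unit disc, so its radius of convergence lies in $(0,1)$. Its coefficients are nonnegative. By Pringsheim's theorem, such a series is singular at the positive real point of its circle of convergence. This is a contradiction. ∎

### C. Controller design

We first treat undamped oscillations, including those with Jordan blocks.

**Lemma 6.** Suppose that all eigenvalues of $A$ have modulus one, that none is a root of unity, and that $W_\lambda B$ has full row rank for every eigenvalue $\lambda$. Then $h_{\rm lin}(A,B)=\infty$.

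*Proof.* Fix $\bar h$.

*Step 1: coordinates.* Write $A=R(I+J)$, where $R$ is semisimple, $J$ is nilpotent, and the two commute. Choose Jordan chains of $J$ in each eigenspace of $R$, with conjugate chains for conjugate eigenvalues, and declare the chain vectors orthonormal. In real orthonormal coordinates, $R$ is then orthogonal. Grouping the vectors by their position in the chains gives an orthogonal decomposition $\mathbb R^n=E_0\oplus E_1\oplus\cdots$ into $R$-invariant subspaces, with $JE_j=E_{j+1}$ and $E_0=\ker J^\top$.

Let $\Pi$ be the orthogonal projection onto $E_0$. The pair $(J,\Pi)$ is controllable, so the Riccati equation
$$J^\top P+PJ=P\Pi P-I \tag{3}$$
has a unique solution $P\succ0$. Since $R^\top PR$ also solves it, $P$ commutes with $R$.

*Step 2: observability along every sampling pattern.* We claim that there are $L\in\mathbb N$ and $c>0$ such that
$$\sum_{k=0}^{L-1}|G^\top(R^{t_{k+1}}-R^{t_k})w|^2\ge c|w|^2 \tag{4}$$
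for all $w\in E_0$ and all intervals $h_k\le\bar h$.

Van der Waerden's theorem states that every coloring of a sufficiently long integer interval with $\bar h$ colors contains a monochromatic arithmetic progression of length $n+1$. Color each integer in $[0,t_L]$ by the time elapsed since the latest sampling instant. For large $L$, it follows that the sampling instants contain a progression $s,s+q,\dots,s+nq$ with $q\ge1$.

Suppose that the sum in (4) vanishes for some $w\ne0$. The vector $w'=R^s(R^q-I)w$ is nonzero, because no eigenvalue is a root of unity. It satisfies $G^\top R^{qj}w'=0$ for $0\le j<n$. Hence $R^q$ has an eigenvector $v$ in the complexification of $E_0$ with $v^*G=0$.

Decompose $v=\sum_\mu v_\mu$ into eigenvectors of $R$. All occurring $\mu$ have the same $q$th power. Since $v_\mu^*J=0$, we have $v_\mu^*A=\mu v_\mu^*$, and so
$$0=v^*G=\sum_\mu(\mu-1)^{-1}v_\mu^*B.$$
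This contradicts the rank assumption. There are only finitely many patterns of length $L$, so (4) follows.

*Step 3: the gain.* Rescale the component of the state in $E_j$ by $\gamma^j$, where $\gamma>0$ is small. Then (2) holds with $A_\gamma=R(I+\gamma J)$ and $G_\gamma=\Pi G+O(\gamma)$. Put $\kappa=L\bar h/c$ and
$$u=-\kappa\gamma\,G_\gamma^\top Px,\qquad V(x)=x^\top(P-\kappa\gamma PG_\gamma G_\gamma^\top P)x.$$
For small $\gamma$, the form $V$ is positive definite, and its matrix maps $x$ to $Py$. Expanding $V$ with (2) gives the identity
$$V(x_{k+1})-V(x_k)=y_k^\top\big((A_\gamma^{h_k})^\top PA_\gamma^{h_k}-P\big)y_k-\kappa\gamma\,|G_\gamma^\top P(A_\gamma^{h_k}-I)y_k|^2.$$
For $k<L$ we have $y_k=R^{t_k}x_0+O(\gamma)|x_0|$. Set $w=\Pi Px_0$, sum over $k$, and use (3) and (4). Uniformly over all patterns,
$$\begin{aligned}V(x_L)-V(x_0)&\le\gamma t_L(|w|^2-|x_0|^2)-\kappa\gamma c|w|^2+O(\gamma^2)|x_0|^2\\&\le\big(-\gamma L+O(\gamma^2)\big)|x_0|^2.\end{aligned}$$
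For small $\gamma$, the form $V$ therefore contracts over every block of $L$ samples. ∎

Integrators can be added one at a time.

**Lemma 7.** Let
$$A=\begin{bmatrix}A_0&0\\a^\top&1\end{bmatrix},\qquad B=\begin{bmatrix}B_0\\b^\top\end{bmatrix}$$
satisfy (C2), where $A_0$ may be empty. If a gain $K_0$ tolerates $\bar h$ for $(A_0,B_0)$, then some gain tolerates $\bar h$ for $(A,B)$.

*Proof.* Write $x=(\xi,\zeta)$ and $u=K_0\xi+v$. The matrix $F=A_0+B_0K_0-I$ is invertible. Put
$$E=-F^{-1}B_0,\qquad g^\top=(a^\top+b^\top K_0)E+b^\top.$$
The row vector $[-(a^\top+b^\top K_0)F^{-1}\ \ 1]$ annihilates $A-I+B[K_0\ 0]$, and its product with $B$ is $g^\top$. Thus (C2) gives $g\ne0$.

If $\xi_k=Ev_k$, then $\xi$ stays constant until the next sample, while $\zeta$ increases by $g^\top v_k$ at each time step. Choose $v=-\eta\zeta g/|g|^2$ with $0<\eta\le1/\bar h$, and put $e=\xi-Ev$. By linearity,
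$$\zeta_{k+1}=(1-\eta h_k)\zeta_k+l_{h_k}^\top e_k,\qquad e_{k+1}=\Phi^0_{h_k}e_k+\frac{\eta Eg}{|g|^2}(\zeta_{k+1}-\zeta_k).$$
Here $\Phi^0_h$ are the closed-loop matrices for $K_0$, and the vectors $l_h$ do not depend on $\eta$. Let $|\cdot|_0$ be a norm in which all $\Phi_h^0$ have norm at most $\varrho<1$. For some $C$ independent of $\eta$,
$$|\zeta_{k+1}|\le(1-\eta)|\zeta_k|+C|e_k|_0,\qquad|e_{k+1}|_0\le(\varrho+C\eta)|e_k|_0+C\eta^2|\zeta_k|.$$
Hence the norm $|e|_0+\sqrt\eta\,|\zeta|$ contracts for small $\eta$. ∎

### D. Model-based and data-driven criterion

**Theorem 8.** For any real pair $(A,B)$, the following are equivalent:

1. Conditions (C1)–(C3) hold.
2. $h_{\rm lin}(A,B)=\infty$.
3. $h_{\rm c}(A,B)=\infty$.

Under Assumption 2, they are also equivalent to $h_{\rm lin}(\Sigma_{\bar d})\to\infty$ as $\bar d\to0$.

*Proof.* *1 implies 2.* Fix $\bar h$. Choose real coordinates in which $A=\operatorname{diag}(A_>,A_\circ,A_<,A_1)$. The four blocks contain the eigenvalues outside the unit circle, on it but different from $1$, inside it, and equal to $1$. By (C1), we may take $A_>$ and $A_1$ lower triangular.

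By (C3), we can choose input coordinates $u=(u',u'')$ in which the first block row of $B$ is $[A_>-I\ \ 0]$. Write the second block row as $[B_\circ'\ B_\circ'']$. Conditions (C1) and (C3) show that Lemma 6 applies to $(A_\circ,B_\circ'')$. Let $K_\circ$ be the resulting gain, and set
$$u'=-(1+\eta)x_>,\qquad u''=K_\circ x_\circ.$$
The closed-loop matrices for $x_>$ are $I-\eta(A_>^h-I)$. They are lower triangular, and for small $\eta>0$ their diagonal entries lie in $(0,1)$ for all $h\le\bar h$. The closed loop for $(x_>,x_\circ,x_<)$ is therefore block triangular with contractive diagonal blocks.

Now append the states of $A_1$ one by one, using Lemma 7. Each intermediate system satisfies (C2), since a left null vector violating it could be extended by zeros to one for the full system.

*2 implies 3.* Every gain is a causal controller.

*3 implies 1.* If (C2) fails, a nonzero linear function of the state is constant under every input. If (C1) fails at $\lambda$, let $W$ be a corresponding left eigenvector. Then $1$ is a convex combination of positive powers of $\lambda$, trivially for a root of unity and by Lemma 5 otherwise. Lemma 4(a) gives $h_{\rm c}(A,B)<\infty$.

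Assume from now on that (C1) holds, and write $W_>A=M_>W_>$. Suppose that $W_>B$ does not have full row rank. For $q\in\mathbb N$, expand
$$\det(I-zM_>^{-q})=1-\sum_{j\ge1}\alpha_jz^j.$$
The Cayley–Hamilton theorem gives $\sum_j\alpha_jM_>^{qj}=I$. Moreover, $\sum_j|\alpha_j|\to0$ as $q\to\infty$. Lemma 4(b) gives $h_{\rm c}(A,B)<\infty$.

Finally, suppose that the second part of (C3) fails at $\lambda$. Let $W$ stack $W_>$ and $W_\lambda$. Then $WA=MW$ with $M=\operatorname{diag}(M_>,M_\lambda)$. For some $q$ we have $M_\lambda^q=\nu I$, where $\nu=\lambda^q\ne1$ has modulus one. The eigenvalues of $\nu^{-1}M_>^q$ satisfy the assumptions of Lemma 5. Hence there are convex weights $\alpha_j$ with $\sum_j\alpha_j\nu^{-j}M_>^{qj}=I$. If $M_>$ is empty, take $\alpha_1=1$. The same identity holds for $M_\lambda$. Lemma 4(b) with $c_{qj}=\alpha_j\nu^{-j}$ again gives $h_{\rm c}(A,B)<\infty$.

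*The data-driven statement.* Strict contraction persists under small changes of the plant. By Lemma 3, a gain that tolerates $\bar h$ for $(A,B)$ therefore tolerates it on $\Sigma_{\bar d}$ for small $\bar d$. The converse holds because $\Sigma_{\bar d}$ contains the true plant. ∎

For one input, each matrix in (C3) can have at most one row. This gives the following form of the criterion.

**Corollary 9.** Let $m=1$. The achievable MSI is unbounded if and only if $(A,B)$ is stabilizable and one of the following holds.

1. No eigenvalue lies outside the unit circle. Among the number $1$ and the eigenvalues on the circle, no two distinct numbers have a ratio that is a root of unity.
2. Exactly one eigenvalue, counted with multiplicity, lies outside the unit circle, and it is positive. No eigenvalue other than $1$ lies on the circle.

## IV. Growth Rates for an Undamped Oscillator

### A. Main idea

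Throughout this section, $n=2$, $m=1$, $B\ne0$, and $A$ has eigenvalues $e^{\pm2\pi i\vartheta}$ with $\vartheta$ irrational. The MSI is unbounded by Corollary 9. Constants may depend on the plant, but not on $\varepsilon$ or on the index $j$ used below.

Identify $\mathbb R^2$ with $\mathbb C$. For $\mu\in\mathbb C$, let $\mathcal P_\mu$ be the plant $x(t+1)=\mu x(t)+(\mu-1)u(t)$ with real input. After a change of state coordinates, the true plant is $\mathcal P_\lambda$ with $\lambda=e^{2\pi i\vartheta}$. This change affects the radius of $\mathcal B_\varepsilon$ only by constant factors. Note that $\mathcal P_\mu\in\mathcal B_{2|\mu-\lambda|}$.

Write $x=r+is$ and $y=x+u=p+is$. The next sample of $\mathcal P_\mu$ is
$$x^+=\mu^hy-u. \tag{5}$$
For the true plant, the controller thus selects a center $-u$ on the real axis, and the state rotates about it by an unknown angle. With $\Delta=r^+-r$, taking moduli in $x^++u=\mu^hy$ gives
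$$(s^+)^2-s^2=(|\mu|^{2h}-1)|y|^2-2p\Delta-\Delta^2. \tag{6}$$
In particular, if $|\mu|=1$ and $p=r/\Lambda$, then
$$(r^+)^2+\Lambda(s^+)^2=r^2+\Lambda s^2-(\Lambda-1)\Delta^2. \tag{7}$$

A constant $\Lambda>1$ thus dissipates energy only when the real part moves. If small angles of size $\delta$ and of both signs are available, the sampling pattern can keep the state near the real axis, where the dissipation is of order $\delta^4$. A suitable state-dependent $\Lambda$ raises the effective dissipation to order $\delta^2$. The model error per sample is of order $\bar h\varepsilon$, and typically $\delta\approx1/\bar h$. This suggests the exponents $1/5$ and $1/3$, which we now prove.

Let $q_j$ be the denominators of the continued fraction convergents of $\vartheta$. We use two standard facts for large $j$ [15]. First, $\lambda^{q_j}=e^{i\varphi_j}$, where the $\varphi_j$ alternate in sign and $0<|\varphi_j|<2\pi/q_{j+1}$. Second,
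$$|\lambda^h-1|\ge1/q_j\qquad\text{for }1\le h<q_j. \tag{8}$$

### B. Upper bounds

Put $\omega=2\pi/q_j$. The two intervals $h\in\{q_{j-1},q_j\}$ produce rotations $\lambda^h=e^{i\varphi}$ in opposite directions, with $|\varphi|\le\omega$.

**Lemma 10.** There is $C$ such that, for large $j$, $h_{\rm c}(\mathcal B_\varepsilon)<q_j$ whenever $\varepsilon\ge C/(q_{j-1}q_j^2)$ or $\varepsilon\ge C/(q_jq_{j+1})$.

*Proof.* Let $\mu=e^\tau\lambda$. The segment from $\mu^{q_{j-1}}$ to $\mu^{q_j}$ crosses the real axis at a point that depends continuously on $\tau$. For $\tau=0$, this point is less than $1$. For $\tau=\omega^2/q_{j-1}$, it is at least $e^{\omega^2}\cos\omega\ge1$. For some intermediate $\tau$ it equals $1$, and Lemma 4(a) applies to $\mathcal P_\mu$. This proves the first claim.

If $\lambda^h=e^{i\varphi}$, then $\mu=\lambda e^{-i\varphi/h}$ satisfies $\mu^h=1$. For this plant and this interval, (5) gives $x^+=x$ under every input. Consequently,
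$$h_{\rm c}(\mathcal B_\varepsilon)<h\qquad\text{if }\varepsilon\ge2|\varphi|/h. \tag{9}$$
Taking $h=q_j$ proves the second claim. ∎

**Lemma 11.** There is $C$ such that, for large $j$, $h_{\rm lin}(\mathcal B_\varepsilon)<q_j$ whenever $\varepsilon\ge C/(q_{j-1}q_j^4)$.

*Proof.* Put $\tau=16\omega^4/q_{j-1}$. If $|\varphi|\le h\tau$ for one of the two intervals, (9) proves the claim. Assume therefore that $h\tau<|\varphi|$ for both. We show that no gain tolerates $q_j$ for $\mathcal P_\mu$ with $\mu=e^\tau\lambda$.

For either interval, write $\mu^h=1-a+ib$ and $\gamma=|\mu|^{2h}-1$. Since $h\tau=O(\omega^3)$ and $h\tau<|\varphi|$, for large $j$ we have
$$\gamma\ge32\omega^4,\qquad|a|\le\omega^2,\qquad a=O(|\varphi|),\qquad b=\varphi(1+O(\omega)). \tag{10}$$

*Step 1: restrictions on the gain.* Suppose that a gain tolerates $q_j$, and write $p=r+u=\alpha r+\beta s$. For both intervals, the matrix
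$$\Phi_h=I+\begin{bmatrix}-a&-b\\b&-a\end{bmatrix}\begin{bmatrix}\alpha&\beta\\0&1\end{bmatrix}$$
is Schur. From $\det(I-\Phi_h)=(a^2+b^2)\alpha>0$ we obtain $\alpha>0$. Since $a^2+b^2=2a+\gamma$, the inequality $\det\Phi_h<1$ reads
$$b\beta<a-\alpha(a+\gamma),\qquad\text{where } a+\gamma=|\mu|^{2h}-\operatorname{Re}\mu^h>0.$$
Choose the interval for which $b\beta\ge0$. It follows that $\alpha<1$ and $|\beta\sin\varphi|\le b\beta<a\le1-\cos\varphi$. Hence
$$0<\alpha<1,\qquad|\beta|\le\omega. \tag{11}$$

*Step 2: an invariant cone.* Suppose that $p>0$ and that $\sigma=s/p$ satisfies $|\sigma|\le2\omega$. This holds at $x=1$. Choose the interval with $\varphi\sigma\le0$. Then
$$\Delta=-(a+b\sigma)p,\qquad s^+-s=(b-a\sigma)p.$$
By (10) and (11), with constants independent of the gain,
$$p^+=p(1+O(|\varphi|))>0,\qquad\sigma^+=\sigma+\varphi(1+O(\omega)).$$
The increment of $\sigma$ has the sign of $\varphi$ and magnitude at most $2\omega$. Thus $|\sigma^+|\le2\omega$, and the choice can be repeated indefinitely.

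*Step 3: no decay in the cone.* Consider the positive definite form $Q=\alpha r^2+s^2$. By (6),
$$Q^+-Q=\gamma|y|^2-(1-\alpha)\Delta^2-2\beta s\Delta.$$
In the cone, $|s|\le2\omega p$ and $|\Delta|\le4\omega^2p$ for large $j$. Therefore $Q^+-Q\ge(32-16-16)\omega^4p^2=0$. The solution does not converge to zero, which is a contradiction. ∎

### C. Controller design

Put $\delta=1/q_j$ and $\bar h=\lfloor(q_j-1)/2\rfloor$. By (8), $|\lambda^h-1|\ge\delta$ for all $1\le h\le2\bar h$.

Let $\hat x$ be the successor of $x$ for $\mathcal P_\lambda$. Let $x'$ be the successor for a plant $[A'\ B']\in\mathcal B_\varepsilon$, under the same input and the same interval $h\le\bar h$. By (2),
$$x'-\hat x=(A'^h-A^h)y+(A'^h-I)(G'-G)u.$$
For small $\varepsilon$ with $\bar h\varepsilon\le1$, we have $\|A'^h-A^h\|\le2h\varepsilon$ and $G'-G=O(\varepsilon)$. Hence
$$|x'-\hat x|\le C\varepsilon(\bar h|y|+|u|). \tag{12}$$

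**Lemma 12.** There is $c>0$ such that, for large $j$, the gain $u=-r/2$ tolerates $\bar h$ on $\mathcal B_\varepsilon$ whenever $\varepsilon\le c/q_j^5$.

*Proof.* Consider two consecutive steps of $\mathcal P_\lambda$, with rotation angles $\psi_1,\psi_2$ and increments $\Delta_1,\Delta_2$. By (7), the form $Q=r^2+2s^2$ decreases by $\Delta_1^2+\Delta_2^2$.

Let $y=|y|e^{i\xi}$ be the initial value of $x+u$. Its next value is $e^{i\psi_1}y-\Delta_1/2$. Thus $f=\operatorname{Re}((e^{i\psi_2}-1)e^{i\psi_1}y)$ satisfies $|f|\le|\Delta_1|+|\Delta_2|$. By (8),
$$|\Delta_1|\ge\delta|y|\,|\sin(\xi+\psi_1/2)|,\qquad|f|\ge\delta|y|\,|\sin(\xi+\psi_1+\psi_2/2)|.$$
The absolute values of the two sines sum to at least $|\sin((\psi_1+\psi_2)/2)|\ge\delta/2$. Hence $2|\Delta_1|+|\Delta_2|\ge\delta^2|y|/2$, and
$$\Delta_1^2+\Delta_2^2\ge\delta^4|y|^2/20\ge\delta^4Q/80.$$
Every two-step transition therefore contracts the norm $\sqrt Q$ by the factor $1-\delta^4/160$. By (12), a change of plant within $\mathcal B_\varepsilon$ changes this transition by $O(\bar h\varepsilon)=O(c\delta^4)$. For small $c$, it remains a strict contraction. ∎

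To improve on this, we let $\Lambda$ in (7) become large near the real axis. Define
$$\Lambda(v)=2(v+\delta^4)^{-1/4},\qquad g(v)=\int_0^v\Lambda(w)\,dw,\qquad F(x)=r^2+g(s^2).$$
On the curve $F(x)=1$, set
$$u=-\big(1-1/\Lambda(s^2)\big)r, \tag{13}$$
and extend this feedback to the plane by positive homogeneity of degree one.

**Lemma 13.** There is $c>0$ such that, for large $j$, the continuous memoryless feedback (13) tolerates $\bar h$ on $\mathcal B_\varepsilon$ whenever $\varepsilon\le c/q_j^3$. The closed loop is exponentially stable, uniformly over these plants and sampling patterns.

The proof is given in the Appendix.

### D. Data-driven growth rates

**Theorem 14.** Let $n=2$, $m=1$ and $B\ne0$, and let $A$ have eigenvalues $e^{\pm2\pi i\vartheta}$ with $\vartheta$ irrational. Under Assumption 2, the following hold as $\bar d\to0$.

1. If $\vartheta$ is badly approximable, that is, $q_{j+1}/q_j$ is bounded, then
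$$h_{\rm lin}(\Sigma_{\bar d})\asymp\bar d^{-1/5},\qquad h_{\rm c}(\Sigma_{\bar d})\asymp\bar d^{-1/3}.$$
2. If $\log q_{j+1}/\log q_j\to1$, which holds for almost every $\vartheta$, then
$$h_{\rm lin}(\Sigma_{\bar d})=\bar d^{-1/5+o(1)},\qquad h_{\rm c}(\Sigma_{\bar d})=\bar d^{-1/3+o(1)}.$$
3. For every function $\psi$ with $\psi(t)\to\infty$ as $t\to\infty$, there is an irrational $\vartheta$ for which $h_{\rm c}(\Sigma_{\bar d})\le\psi(1/\bar d)$ along a sequence $\bar d\to0$.

*Proof.* By Lemma 3, it suffices to prove parts 1 and 2 for $\mathcal B_\varepsilon$. Let $k=5$ for gains and $k=3$ for causal controllers.

Take the largest $j$ with $\varepsilon\le cq_j^{-k}$. By Lemma 12 or 13, the MSI is at least $\lfloor(q_j-1)/2\rfloor$, and by maximality $q_{j+1}>(c/\varepsilon)^{1/k}$. Next, take the smallest $j$ with $\varepsilon\ge Cq_{j-1}^{-k}$. By Lemma 11 or 10, the MSI is less than $q_j$, and by minimality $q_{j-2}<(C/\varepsilon)^{1/k}$. Parts 1 and 2 now follow from $q_{j+1}=O(q_j)$ and $q_{j+1}=q_j^{1+o(1)}$, respectively. The latter holds almost everywhere, because $j^{-1}\log q_j$ converges to a positive constant for almost every $\vartheta$ [15].

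For part 3, choose the partial quotients recursively so that $\psi(q_{j+1})\ge q_j$, and take $\bar d=1/q_{j+1}$. For large $j$, Lemma 3 and the second claim of Lemma 10 give $h_{\rm c}(\Sigma_{\bar d})<q_j$. ∎

**Remark 15.** Each upper bound uses a single consistent plant. It therefore remains valid if a different controller may be chosen for each consistent plant. Moreover, the first argument in Lemma 10 applies to $[e^\tau A\ \ B]$ in any dimension. The upper bounds on $h_{\rm c}$ in parts 1 and 2 thus hold for every plant with such an eigenvalue, whatever the number of inputs.

## V. Examples and Comparison

*1) The example of [1].* This plant has eigenvalues $1$ and approximately $0.99$, and it satisfies (C2). By Theorem 8, every $\bar h$ is tolerated by some gain. The values 62 and 24 reported for the two design methods with exact data [1, Fig. 3] are therefore not limits of the plant.

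*2) Modes that share an input.* The scalar plants with $A=2$ or $A=3$ and $B=1$ both have unbounded MSI. For $A=\operatorname{diag}(2,3)$ and $B=[1\ \ 1]^\top$, however, we have $I=\frac56A-\frac16A^2$. Lemma 4(b) shows that no causal controller tolerates even $\bar h=2$. By Corollary 9, a positive unstable pole can share one input with an integrator chain of any length and retain an unbounded MSI. It cannot do so with an undamped oscillator.

*3) The input/output conditions of [1], [2].* Let $Av=\lambda v$ with $v\neq0$ and $|\lambda|\ge1$. Evaluate the model-based matrix inequality of either paper at the state $v$ and the sampling error $-v$. The gain cancels, and the inequality implies $\gamma_{\bar h}|\lambda-1|<1$, where $\gamma_{\bar h}$ is the bound used for the $\ell_2$ gain of the delay operator. In [1], this reads
$$\bar h(\bar h-1)|\lambda-1|^2<2.$$
If such an eigenvalue $\lambda\ne1$ exists, these conditions certify only a bounded MSI, even with exact data. By Theorem 8, the achievable MSI may nevertheless be infinite.

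## VI. Summary and Outlook

We characterized the discrete-time plants for which feedback can tolerate any prescribed bound on the sampling intervals. Static gains and general causal controllers lead to the same class of plants. For a planar single-input oscillator with a typical frequency, they need different amounts of accuracy. A bound $\bar h$ requires a noise level of roughly $\bar h^{-5}$ with a static gain, and of roughly $\bar h^{-3}$ with nonlinear feedback.

These results concern stability under an exact clock. The closed loops constructed here converge slowly for large $\bar h$, and clock jitter is not covered. The growth rates for several undamped modes with a common input remain open, as does the rate achievable by linear controllers with memory.

## Appendix: Proof of Lemma 13

We show that a step can dissipate little only if it nearly reflects the state in the real axis, and that this cannot happen twice in a row. Assume $\delta\le1/2$.

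*Step 1: a norm.* We have
$$\frac{d}{ds}\big(s\Lambda(s^2)\big)=\Lambda(s^2)\Big(1-\frac{s^2}{2(s^2+\delta^4)}\Big)\in\big(0,\Lambda(s^2)\big]. \tag{14}$$
Thus $F$ is convex, and $\{F\le1\}$ is the unit ball of a norm $V$ with $V(x^*)=V(x)$. The bounds $v\Lambda(v)\le g(v)\le\frac83v^{3/4}$ show that $s^2<1/2$ and $\Lambda(s^2)\ge2$ on this ball, and that
$$|x|\le V(x)\le3|x|.$$
Since $g$ is concave, $F(tx)\ge t^2F(x)$ for $0\le t\le1$. Hence $V^2\le F$ on the unit ball.

By homogeneity, we may analyze each step with $V(x)=1$. Put $\ell=1/\Lambda(s^2)$. Then $y=\ell r+is$ and $4\ell^2=(s^2+\delta^4)^{1/2}$, so
$$\delta/2\le\ell\le1/2,\qquad|s|\le4\ell^2,\qquad\ell/3\le|y|\le3\ell,\qquad|u|\le1. \tag{15}$$
By (12), (15) and $\varepsilon\le c\delta^3$, the actual successor $x'$ and the nominal successor $\hat x=\hat r+i\hat s$ satisfy
$$V(x'-\hat x)\le\kappa\delta^2\ell. \tag{16}$$
Here $\kappa$ is independent of $\delta$ and can be made arbitrarily small by the choice of $c$.

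*Step 2: dissipation.* Put $\Delta=\hat r-r$ and $D=\big||\hat s|-|s|\big|$. By (7),
$$1-F(\hat x)=(\ell^{-1}-1)\Delta^2+\mathcal E,\qquad\mathcal E=\int_{s^2}^{\hat s^2}\big(\Lambda(s^2)-\Lambda(v)\big)dv\ge0. \tag{17}$$
In particular, $V(\hat x)\le1$. Fix $\eta=1/200$. Call the step *strong* if $\max\{|\Delta|,D\}\ge\eta\delta\ell$, and *weak* otherwise. We claim that there is an absolute constant $c_1>0$ such that every strong step satisfies
$$V(\hat x)\le1-c_1\delta^2\ell. \tag{18}$$

If $|\Delta|\ge\eta\delta\ell$, the first term in (17) is at least $\eta^2\delta^2\ell/2$.

Suppose instead that $D\ge\eta\delta\ell$. The quantity $\mathcal E$ increases as $|\hat s|$ moves away from $|s|$, so it suffices to bound it for $D=\eta\delta\ell\le2\ell^2$. On the range of integration we then have $v+\delta^4\le52\ell^4$. Hence $-\Lambda'(v)\ge2c_2\ell^{-5}$ for an absolute constant $c_2>0$. Moreover, $4\ell^2\le|s|+2\delta\ell$ implies $|s|+|\hat s|\ge\max\{|s|,D\}\ge\eta\ell^2$. Therefore
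$$\mathcal E\ge c_2\ell^{-5}D^2(|s|+|\hat s|)^2\ge c_2\eta^4\delta^2\ell.$$
In both cases, (18) follows from $V^2\le F$.

*Step 3: a weak step is followed by a strong one.* In a weak step, $\hat x$ lies within $2\eta\delta\ell$ of $x$ or of $x^*$. The first case is impossible, because $|\hat x-x|=|\lambda^h-1||y|\ge\delta\ell/3$. Thus $|\hat x-x^*|\le2\eta\delta\ell$. Define
$$\zeta(x)=r+is\Lambda(s^2),\qquad\chi(x)=\zeta(x)^*/\zeta(x).$$
Since $y=\ell\zeta(x)$ and $\hat x-x^*=\lambda^hy-y^*$, every weak step satisfies
$$|\lambda^h-\chi(x)|\le6\eta\delta. \tag{19}$$

Take $\kappa\le\eta$. By (16), $V(x'-x^*)\le7\eta\delta\ell$. The normalized successor $z=x'/V(x')$ therefore satisfies
$$|z-x^*|\le14\eta\delta\ell\le28\eta\ell^2.$$
The function $(s^2+\delta^4)^{1/2}=4/\Lambda(s^2)^2$ is $1$-Lipschitz in $s$. It follows that $1/\Lambda\ge\ell/2$ along the segment from $x^*$ to $z$. In particular, the value of $\ell$ at the next step is at least half its present value.

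By (14), $\zeta$ is $(2/\ell)$-Lipschitz along this segment, so $|\zeta(z)-\zeta(x^*)|\le28\eta\delta$. Now use $|\zeta(x^*)|\ge1/3$ and the inequality $|a^*/a-b^*/b|\le2|a-b|/|a|$, valid for nonzero complex numbers. This gives
$$|\chi(z)-\chi(x^*)|\le168\eta\delta.$$

Suppose that the next step, with interval $h'$, were also weak. Since $|\chi|=1$ and $\chi(x)\chi(x^*)=1$, two applications of (19) would give
$$|\lambda^{h+h'}-1|\le(6+168+6)\eta\delta<\delta.$$
This contradicts (8), because $h+h'<q_j$.

*Step 4: contraction.* Choose $c$ so small that $\kappa\le\min\{\eta,c_1/7\}$. Split a solution into blocks, each consisting of one strong step, or of a weak step and the following strong step. By (16) and (18), a block multiplies $V$ by at most
$$(1+\kappa\delta^2\ell)\Big(1-\tfrac12(c_1-\kappa)\delta^2\ell\Big)\le1-\tfrac27c_1\delta^2\ell\le1-\tfrac17c_1\delta^3,$$
where $\ell$ is taken at the start of the block. This bound holds for every plant in $\mathcal B_\varepsilon$ and every admissible sampling pattern, which proves uniform exponential stability. ∎
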